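\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\Large\bf The sharp convergence rate of almost cyclic\\[1mm] Kaczmarz-type algorithms}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip
\noindent{\bf Abstract.}
We determine, up to absolute constants, the worst-case convergence rate of the Kaczmarz algorithm with almost cyclic control. Suppose that the system has $m$ equations and scaled condition number $\kappa$, and that any $\Gamma$ consecutive steps use every equation. We prove that $\Gamma$ steps multiply the squared error by at most $1-c(\log_m\Gamma)^3/(\Gamma\kappa^2)$. This gains the cube of a logarithm over the standard estimate. For large $m$ and all $2m\le\Gamma\le2^{\sqrt m}$, we construct systems and controls which show that only the constant $c$ can be improved. Both results carry over to the Extended Kaczmarz algorithm for inconsistent least squares problems.

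\section{Introduction}

The algorithm of Kaczmarz \cite{kacz} solves a consistent system $Ax=b$ of $m$ equations by projecting onto their hyperplanes, one at a time. Tanabe \cite{t71} analysed the cyclic order for matrices of any rank. An \emph{almost cyclic} control only requires each equation to occur in every window of $\Gamma$ consecutive steps. The resulting method is called Almost Cyclic Kaczmarz (ACK). For inconsistent systems, Popa \cite{cp95} added column projections that correct the right hand side. The almost cyclic form of this extension (ACEK) was studied in \cite{spcp}.

Convergence rates for both methods were given in \cite{popa}. For ACK the result is $\|x^k-x^*\|\le C\delta^{\lfloor k/\Gamma\rfloor}$, and the result for ACEK is of the same kind. There $\delta<1$ is a maximum over all possible windows, and its size is not estimated.

Let $\kappa$ be the scaled condition number of the row-normalized matrix, which governs the randomized method of \cite{strohm}. A classical argument (see \cite{mandel} for cyclic and \cite{bb} for almost cyclic controls) gives
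\begin{equation}\label{classical}
\delta^2\le 1-\frac1{\Gamma\kappa^2}.
\end{equation}
For the cyclic order there are finer estimates \cite{dai,oz,kang}, most recently those of Yu and Diakonikolas \cite{yd}, and there are worst-case examples \cite{sy,yd}. Some of these estimates use more information, such as the correlations between rows, and can be much better than \eqref{classical} for a particular matrix. In terms of $m$, $\Gamma$ and $\kappa$, however, \eqref{classical} has the best order among the explicit bounds we have found in the literature. The cyclic examples do not decide whether it is sharp when $\Gamma$ is much larger than $m$, because a long window must return to the same hyperplanes many times.

The aim of this paper is to settle that question. We prove that the worst case is
\begin{equation}\label{main}
1-\delta^2\asymp\frac{1}{\Gamma\kappa^2}\Big(\frac{\log\Gamma}{\log m}\Big)^3 .
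\end{equation}
The convergence estimate in \eqref{main} holds for every matrix and every $\Gamma$ (Theorem \ref{upper}). Matching examples exist for all large $m$, all $2m\le\Gamma\le2^{\sqrt m}$ and all $\kappa^2\ge45\log_m\Gamma$ (Theorem \ref{lower}).

The main step compares the squared displacement of a sequence of projections with the sum of its squared steps. Sakai \cite{sakai} used inequalities of this type for quasi-periodic products. Kirchheim, Kopeck\'a and M\"uller \cite{kkm1,kkm2} bounded the ratio, for any number of steps, by a constant that depends on the number of subspaces and on their dimension. Here we need the joint dependence on $m$ and $\Gamma$, with absolute constants.

Our upper estimate borrows two ideas from harmonic analysis. One is that a short curve is nearly straight at most scales, as in Jones \cite{jones}. The other is the Marcinkiewicz integral \cite{fs}. Our examples turn a vector through many nearby lines, each an intersection of the given subspaces, as in Paszkiewicz's construction (see \cite{kp}). We obtain many lines from few hyperplanes by composing sawtooth functions, a device known from \cite{telg}.

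Section \ref{prelim} contains the notation and the maximal function estimates. Section \ref{consistent} proves \eqref{main} for ACK, and Section \ref{inconsistent} treats ACEK. Section \ref{final} discusses the scope of the results.

\section{Preliminaries}\label{prelim}

Norms are Euclidean, $\log$ is the natural logarithm, and $c,C,C_1,C_2$ are positive absolute constants. The matrix $A$ is $m\times n$ with $m,n\ge2$, and its rows $A_i$ and columns $A^j$ are nonzero. Its range and null space are $\cR(A)$ and $\cN(A)$, and $P_M$ is the orthogonal projection onto a subspace $M$. Put $a_i=A_i/\|A_i\|$ and $P_i=I-a_ia_i^T$. Let $\sigma$ be the smallest nonzero singular value of the matrix with rows $a_i$, and set $\kappa(A)=\sqrt m/\sigma$. Then
\begin{equation}\label{kappa}
\frac1m\sum_{i=1}^m\ip{a_i}{z}^2\ge\frac{\|z\|^2}{\kappa(A)^2},\qquad z\in\cR(A^T).
\end{equation}

\begin{definition}
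Let $M_1,\dots,M_m$ be linear subspaces of a Euclidean space, and let $\Pi_i=I-P_{M_i}$. An \emph{orbit} with $\nu$ steps is a sequence $z^0,\dots,z^\nu$ with $z^k=P_{M_{i_k}}z^{k-1}$. Its \emph{displacement}, \emph{length} and \emph{energy} are
\[
d=\|z^\nu-z^0\|,\qquad \ell=\sum_{k=1}^\nu\|z^k-z^{k-1}\|,\qquad D=\sum_{k=1}^\nu\|z^k-z^{k-1}\|^2 .
\]
\end{definition}

By Pythagoras' theorem and the Cauchy--Schwarz inequality,
\begin{equation}\label{basic}
D=\|z^0\|^2-\|z^\nu\|^2,\qquad d^2\le\ell^2\le\nu D .
\end{equation}

For a finitely supported $f:\Z\to[0,\infty)$, let $f^*(t)$ be the largest mean value of $f$ over an interval of integers containing $t$. Functions on a finite interval are extended by zero. We use the Hardy--Littlewood inequality
\begin{equation}\label{HL}
\#\{t:f^*(t)>\lambda\}\le\frac2\lambda\sum_sf(s),\qquad\lambda>0 .
\end{equation}
It follows by covering the set on the left with intervals of mean value greater than $\lambda$, since in a minimal cover no point lies in three intervals.

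The next lemma is a form of the classical bound for the Marcinkiewicz integral (compare \cite{fs}).

\begin{lemma}\label{marc}
Let $f_1,\dots,f_m:\{1,\dots,W\}\to[0,\infty)$ satisfy $\sum_if_i(s)\le\Lambda$ for all $s$. Put $\rho_i(t)=t-\max\{s\le t:f_i(s)>0\}$, with $\rho_i(t)=0$ if there is no such $s$, and
\[
g(s,t)=\frac{1}{(t-s)^2}\sum_{i=1}^mf_i(s)\rho_i(t),\qquad1\le s<t\le W .
\]
Then $\sum_{s<t}g(s,t)\le16\,W\Lambda\log m$.
\end{lemma}

\begin{proof}
Fix $i$ and $t$ with $\rho=\rho_i(t)\ge1$. Only those $s$ with $t-s\ge\rho$ contribute. The sum of $f_i(s)$ over $2^j\rho\le t-s<2^{j+1}\rho$ is at most $2^{j+1}\rho f_i^*(t)$. Summing over $j\ge0$ gives $\sum_{s<t}f_i(s)\rho/(t-s)^2\le4f_i^*(t)$. Since $f_i^*\le\Lambda$, inequality \eqref{HL} gives
\[
\sum_{t=1}^Wf_i^*(t)\le\frac{W\Lambda}m+\int_{\Lambda/m}^\Lambda\#\{f_i^*>\lambda\}\,d\lambda
\le\frac{W\Lambda}m+2\log m\sum_sf_i(s).
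\]
The sum over $i$ is at most $W\Lambda(1+2\log m)\le4W\Lambda\log m$.
\end{proof}

\section{The consistent case}\label{consistent}

\subsection{Products of projections onto $m$ subspaces}\label{products}

We show that an orbit of small energy must be much longer than its displacement. For $\Lambda\ge1$ put
\[
p=\big\lceil10^8\min\{\Lambda^{2/3},m\}\big\rceil,\qquad B=\lceil40mp\Lambda^2\rceil,\qquad W(\Lambda)=B^{2p}.
\]
Then $\log B=O(\log(m\Lambda))$. If $\Lambda\le m^3$, then $\log(m\Lambda)\le4\log m$. If $\Lambda>m^3$, then $m\log(m\Lambda)\le4\Lambda^{2/3}$. In both cases
\begin{equation}\label{W}
\log W(\Lambda)\le C_1\Lambda^{2/3}\log m .
\end{equation}

\begin{lemma}\label{core}
Let $W=W(\Lambda)$. There do not exist points $y_0,\dots,y_W$, a unit vector $e$, a set $S\subset\{1,\dots,W\}$ with $|S|\ge0.99\,W$, and vectors $u_i(s)\in M_i^\perp$ $(s\in S,\ 1\le i\le m)$ such that
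\begin{itemize}
\item[(a)] $\|y_s-y_{s-1}\|\le1$ for all $s$;
\item[(b)] $\|y_s-y_{s-1}-e\|\le\frac1{10}$, $\|\sum_iu_i(s)-e\|\le\frac15$ and $\sum_i\|u_i(s)\|\le\Lambda$ for $s\in S$;
\item[(c)] $\|\Pi_iy_s\|\le\Lambda$ whenever $s\in S$ and $u_i(s)\ne0$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that they exist. Put $f_i(s)=\|u_i(s)\|$ on $S$ and $f_i=0$ elsewhere. Let $E_i$ be the support of $f_i$, and let $\rho_i$ and $g$ be as in Lemma \ref{marc}.

\emph{Step 1: choice of a scale.} Put $R=B^2$, so that $W=R^p$. For each $j\le p$, cut $\{1,\dots,W\}$ into consecutive blocks of size $R^j$. Let $v_J$ be the mean of $y_s-y_{s-1}$ over a block $J$. Choose $j\in\{0,\dots,p-1\}$ uniformly at random, and then a block $I$ of size $R^{j+1}$ uniformly at random. It consists of $R$ sub-blocks $J$ of size $H=R^j$. Consider
\begin{align*}
X_1&=\frac{|I\setminus S|}{|I|},&
X_2&=\frac1R\sum_{J\subset I}\|v_J-v_I\|^2,\\
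X_3&=\frac1{|I|}\sum_{\substack{s,t\in I\\ t-s\ge H}}g(s,t),&
X_4&=\frac{\#\{t\in I:\ H\le\rho_i(t)<RH\text{ for some }i\}}{|I|}.
\end{align*}
We have $\mathbb EX_1\le1/100$. Since $X_2=R^{-1}\sum_J\|v_J\|^2-\|v_I\|^2$, the sum over $j$ telescopes, and (a) gives $\mathbb EX_2\le1/p$. A pair $(s,t)$ enters $X_3$ for at most one $j$, so $\mathbb EX_3\le16\Lambda\log m/p$ by Lemma \ref{marc}. A pair $(i,t)$ enters $X_4$ for at most one $j$, so $\mathbb EX_4\le m/p$. By Markov's inequality we can fix $j$ and $I$ with
\begin{equation}\label{X}
X_1\le\frac1{20},\qquad X_2\le\frac5p,\qquad X_3\le\frac{80\Lambda\log m}p,\qquad X_4\le\frac{5m}p .
\end{equation}
Write $v=v_I$, $T=BH$ and $\theta=100/\sqrt p\le1/100$. Then $|I|=BT$. By (a), (b) and the bound on $X_1$, we have $\|v-e\|\le1/5$.

\emph{Step 2: regular indices.} Regard $\varphi(J)=\|v_J-v\|$ as a function on the $R$ sub-blocks of $I$. Its mean is at most $\sqrt{5/p}$. Call $J$ \emph{good} if $\varphi^*(J)\le\theta$. By \eqref{HL}, the proportion of sub-blocks that are not good is at most $1/20$. If $s$ lies in a good sub-block, then
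\begin{equation}\label{flat}
\|y_{s'}-y_s-(s'-s)v\|\le\theta|s'-s|+5H\qquad\text{for all }s'\in I .
\end{equation}
Indeed, the increments between $s$ and $s'$ fill $N\le|s'-s|/H$ whole sub-blocks and at most two partial ones. The partial ones contribute at most $4H$. The whole ones, together with the sub-block of $s$, form an interval of at most $N+1$ sub-blocks, so they contribute at most $(N+1)H\theta$.

Call $i$ \emph{narrow} if $E_i\cap I$ has diameter less than $2T$. The sets $E_i\cap I$ with narrow $i$ have at most $2mT\le|I|/20$ elements in all. Call $s\in I$ \emph{regular} if it lies in $S$, in a good sub-block, and in none of these sets. At most $3|I|/20$ indices of $I$ are not regular. Hence, for each integer $\tau$ with $T\le\tau\le|I|/2$,
\begin{equation}\label{pairs}
\text{there are at least $|I|/5$ pairs of regular indices $s,t$ with $t-s=\tau$.}
\end{equation}

\emph{Step 3: an inequality for regular pairs.} Let $s,t$ be regular with $t-s\ge T$, and let $f_i(s)>0$. Since $i$ is not narrow, there is $s'\in E_i\cap I$ with $|s'-s|\ge T$. Applying $\Pi_i$ to the vector in \eqref{flat} and using (c), we get
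\[
\|\Pi_iv\|\le\theta+\frac{2\Lambda+5H}T\le\theta+\frac{7\Lambda}B\le2\theta .
\]
The index $t'=t-\rho_i(t)$ belongs to $E_i\cap[s,t]$. By (c), and by \eqref{flat} with base point $t$,
\[
\|\Pi_i(y_t-y_s)\|\le\|\Pi_i(y_t-y_{t'})\|+2\Lambda\le3\theta\rho_i(t)+7\Lambda H .
\]
Also by \eqref{flat}, the vector $(y_t-y_s)/(t-s)$ is within $\frac15+\theta+\frac5B\le\frac14$ of $e$. By (b), its scalar product with $\sum_iu_i(s)$ is at least $1-\frac14-\frac15-\frac1{20}=\frac12$. Therefore
\[
\frac{t-s}2\le\sum_i\ip{u_i(s)}{\Pi_i(y_t-y_s)}\le3\theta\sum_if_i(s)\rho_i(t)+7\Lambda^2H .
\]
Since $7\Lambda^2H\le T/4$, we conclude that
\begin{equation}\label{key}
t-s\le12\,\theta\sum_if_i(s)\rho_i(t).
\end{equation}

\emph{Step 4: the contradiction.} Suppose first that $p\ge10^8\Lambda^{2/3}$. Divide \eqref{key} by $(t-s)^2$ and sum over the pairs in \eqref{pairs}. We have $\sum_{T\le\tau\le|I|/2}1/\tau\ge\log(B/2)\ge\log m$, so
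\[
\frac{\log m}5\le12\,\theta X_3\le\frac{96000\,\Lambda\log m}{p^{3/2}} .
\]
This is impossible, because $p^{3/2}\ge10^{12}\Lambda$.

Otherwise $p\ge10^8m$, and then $X_4<1/5$. By \eqref{pairs} there is a regular pair with $t-s=T$ such that $t$ is not counted in $X_4$. If $f_i(s)>0$, then $\rho_i(t)\le T<RH$, and hence $\rho_i(t)<H$. Now \eqref{key} gives $BH\le12\theta\Lambda H$, which is also impossible.
\end{proof}

\begin{theorem}\label{length}
Every orbit of $m\ge2$ subspaces with $d>0$ satisfies
\[
\log\frac{d^2}D\le C_2\Big(\frac\ell d\Big)^{2/3}\log m .
\]
\end{theorem}

\begin{proof}
Scale the orbit so that $d=1$, and let $z(\tau)$ be the polygonal line through $z^0,\dots,z^\nu$, parametrized by length. Give its $k$-th side the label $i_k$. A side with label $i$ is orthogonal to $M_i$ and ends on $M_i$.

Call a side \emph{long} if its length exceeds $\eta=10^4D$, and \emph{short} otherwise. The long sides have total length at most $D/\eta=10^{-4}$. Define the \emph{weight} of an arc as its length plus $10^4\ell$ times the length of its part in long sides. An \emph{$(\alpha,\lambda)$-arc} is an arc whose endpoints are at distance $\alpha>0$ and whose weight is at most $\lambda\alpha$. Such an arc can exist only if $\lambda\ge1$. The whole line is a $(1,2\ell)$-arc. Put $\varepsilon=10^{-5}$.

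\emph{Claim.} Suppose there is an $(\alpha,\lambda)$-arc with $\lambda\le2\ell$. Put $W=W(201\lambda)$ and $h=\alpha/((1-\varepsilon)W)$. If $h\ge\eta$, then there is an $(h,(1-\varepsilon)\lambda)$-arc.

To prove this, let $\tau_0$ be the initial time of the arc. For $s=1,\dots,W$, let $\tau_s$ be the first time after $\tau_{s-1}$ at which the arc is at distance $h$ from $z(\tau_{s-1})$. If there is no such time, let $\tau_s$ be the final time of the arc. If each of the $W$ pieces $[\tau_{s-1},\tau_s]$ has its endpoints at distance $h$, then the lightest one has weight at most $\lambda\alpha/W=(1-\varepsilon)\lambda h$, as required.

We show that the other case cannot occur. In that case $\tau_W$ is the final time. The points $y_s=z(\tau_s)/h$ satisfy (a), and $y_W-y_0=(1-\varepsilon)We$ for a unit vector $e$. Hence
\[
\sum_{s=1}^W\|y_s-y_{s-1}-e\|^2\le2\varepsilon W .
\]
Let $S$ consist of those $s$ for which $\|y_s-y_{s-1}-e\|\le1/10$ and the $s$-th piece has weight at most $200\lambda h$. Then $|S|\ge(1-200\varepsilon-1/200)W\ge0.99\,W$.

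For $s\in S$, let $h\,u_i(s)\in M_i^\perp$ be the total displacement vector of the $s$-th piece along short sides with label $i$. Then $\sum_i\|u_i(s)\|\le200\lambda$. The part of this piece in long sides has length at most $200\lambda h/(10^4\ell)\le h/10$, so $\|\sum_iu_i(s)-e\|\le1/5$. If $u_i(s)\ne0$, the piece meets a short side with label $i$, so $\dist(z(\tau_s),M_i)\le200\lambda h+\eta\le201\lambda h$. Thus (b) and (c) hold with $\Lambda=201\lambda$, contrary to Lemma \ref{core}. The claim follows.

Apply the claim repeatedly, starting from the whole line. The successive values of $\lambda$ are $\lambda_j=2\ell(1-\varepsilon)^j$, and they cannot fall below $1$. So the condition $h\ge\eta$ fails at some stage, which gives
\[
10^4D>\prod_{j:\,\lambda_j\ge1}W(201\lambda_j)^{-1}.
\]
By \eqref{W},
\[
\log\frac1D\le\log10^4+C_1(402\,\ell)^{2/3}\log m\sum_{j\ge0}(1-\varepsilon)^{2j/3}\le C_2\,\ell^{2/3}\log m ,
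\]
where the last step uses $\ell\ge1$ and $m\ge2$.
\end{proof}

\begin{corollary}\label{disp}
There is an absolute constant $c>0$ with the following property. If $\Gamma\ge m\ge2$, then every orbit of $m$ subspaces with at most $\Gamma$ steps satisfies
\begin{equation}\label{K}
d^2\le K(m,\Gamma)\,D,\qquad K(m,\Gamma)=\frac{\Gamma}{\max\{1,\ c\,(\log_m\Gamma)^3\}} .
\end{equation}
\end{corollary}

\begin{proof}
Assume $d>0$, and put $\xi=d^2/D$ and $L=\log_m\Gamma$. By \eqref{basic}, $\xi\le\Gamma$ and $(\ell/d)^2\le\Gamma/\xi$. If $\xi\ge\sqrt\Gamma$, Theorem \ref{length} gives $L/2\le C_2(\Gamma/\xi)^{1/3}$, that is, $\xi\le8C_2^3\,\Gamma/L^3$. If $\xi<\sqrt\Gamma$, then $\xi\le33\,\Gamma/L^3$, because $L^3\le(\log_2\Gamma)^3\le33\sqrt\Gamma$.
\end{proof}

\subsection{Almost Cyclic Kaczmarz algorithm}

Let $Ax=b$ be consistent.

\medskip
\noindent{\bf Algorithm ACK.} \emph{Initialization:} $x^0\in\R^n$.\\
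\emph{Iterative step:} for $k\ge1$,
\begin{equation}\label{ack}
x^k=x^{k-1}-\frac{\ip{x^{k-1}}{A_{i_k}}-b_{i_k}}{\|A_{i_k}\|^2}A_{i_k},
\end{equation}
where the control satisfies
\begin{equation}\label{ac}
\{1,\dots,m\}\subset\{i_{k+1},\dots,i_{k+\Gamma}\}\qquad\text{for all }k\ge0 .
\end{equation}
Let $x^*$ be the solution with $P_{\cN(A)}x^*=P_{\cN(A)}x^0$.

\begin{theorem}\label{upper}
For every matrix $A$, every control satisfying \eqref{ac} and every $k\ge0$,
\[
\|x^k-x^*\|^2\le\left(1-\frac{\max\{1,\ c\,(\log_m\Gamma)^3\}}{\Gamma\,\kappa(A)^2}\right)^{\lfloor k/\Gamma\rfloor}\|x^0-x^*\|^2 .
\]
\end{theorem}

\begin{proof}
The errors $z^k=x^k-x^*$ lie in $\cR(A^T)$ and form an orbit of the hyperplanes $M_i=a_i^\perp$. Let $D=\|z^0\|^2-\|z^\Gamma\|^2$ and $K=K(m,\Gamma)$. For each $i$ there is $k\le\Gamma$ with $i_k=i$, and then $\ip{a_i}{z^k}=0$. Corollary \ref{disp}, applied to $z^0,\dots,z^k$, gives
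\[
\ip{a_i}{z^0}^2\le\|z^0-z^k\|^2\le KD .
\]
By \eqref{kappa}, $D\ge\|z^0\|^2/(K\kappa(A)^2)$. The same argument applies to every later window, and $\|z^k\|$ does not increase.
\end{proof}

Since $D\le\|z^0\|^2$, the proof also shows that $K\kappa(A)^2\ge1$. Put
\begin{equation}\label{alpha}
\alpha(A,\Gamma)=\frac{\max\{1,\ c\,(\log_m\Gamma)^3\}}{2\,\Gamma^2\kappa(A)^2}\le\frac1{2\Gamma}.
\end{equation}
Applying Theorem \ref{upper} to a shifted control, we obtain a linear rate per iteration:
\begin{equation}\label{periter}
\|P_{i_k}\cdots P_{i_{l+1}}z\|\le2e^{-\alpha(A,\Gamma)(k-l)}\|z\|,\qquad z\in\cR(A^T),\quad0\le l\le k .
\end{equation}

\subsection{Optimality of the rate}

The following lemma allows us to construct approximate orbits in place of exact ones.

\begin{lemma}\label{shadow}
Let $\zeta^0,\dots,\zeta^\nu$ satisfy $\zeta^k-\zeta^{k-1}\in M_{i_k}^\perp$. Then the orbit with $z^0=\zeta^0$ and the same indices has energy
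\[
D\le2\sum_{k=1}^\nu\big(\|\Pi_{i_k}\zeta^{k-1}\|^2+\|\Pi_{i_k}\zeta^k\|^2\big).
\]
\end{lemma}

\begin{proof}
Put $w^k=z^k-\zeta^k$. The vectors $w^k$ and $w^{k-1}$ have the same component in $M_{i_k}$, and $\Pi_{i_k}w^k=-\Pi_{i_k}\zeta^k$. Hence
\[
\|w^k\|^2=\|w^{k-1}\|^2-\|\Pi_{i_k}w^{k-1}\|^2+\|\Pi_{i_k}\zeta^k\|^2 .
\]
Since $w^0=0$, summation gives $\sum_k\|\Pi_{i_k}w^{k-1}\|^2\le\sum_k\|\Pi_{i_k}\zeta^k\|^2$. Now use $z^{k-1}-z^k=\Pi_{i_k}w^{k-1}+\Pi_{i_k}\zeta^{k-1}$.
\end{proof}

\begin{theorem}\label{lower}
There are absolute constants $m_0$ and $C$ with the following property. Let $m\ge m_0$, $2m\le\Gamma\le2^{\sqrt m}$, $L=\log_m\Gamma$ and $\kappa^2\ge45L$. Then there are a matrix $A$ with $m$ unit rows, at most $9L+2$ columns and $\kappa(A)\le\kappa$, a control satisfying \eqref{ac}, and a point $x^0\ne x^*$, such that ACK for $Ax=0$ gives
\[
\|x^{q\Gamma}-x^*\|=\delta^q\|x^0-x^*\|\quad(q\ge0),\qquad\text{where}\quad\delta^2\ge1-\frac{CL^3}{\Gamma\kappa^2}.
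\]
\end{theorem}

\begin{proof}
Put $p=\lceil8L\rceil\le9L\le9\sqrt m$ and $\omega=\sqrt{20}/\kappa$, so that $2\omega^2\le1$. Let $N$ be the largest power of two with $4N(p+1)\le\Gamma$. It exists for large $m_0$, and $N>\Gamma/(8(p+1))$. There is a power of two between $m^{1/8}$ and $m^{1/4}$, and $m^{p/8}\ge\Gamma\ge N$. So we can choose powers of two
\[
1=N_0\le N_1\le\dots\le N_p=N,\qquad N_j/N_{j-1}\le m^{1/4}.
\]

\emph{Step 1: a curve.} For $\tau\in[0,1]$ let $\phi_0(\tau)=\tau$ and $\phi_j(\tau)=\dist(\tau,N_j^{-1}\Z)$ for $1\le j\le p$. Denote the standard basis of $\R^{p+2}$ by $f,e_0,\dots,e_p$, and set
\[
\gamma(\tau)=f+\omega\Big(\tau e_0+\frac1{\sqrt p}\sum_{j=1}^p\phi_j(\tau)e_j\Big).
\]
This curve is Lipschitz with constant $\sqrt2\,\omega$, and it runs from $f$ to $f+\omega e_0$. Moreover $\|\gamma(\tau)\|\ge1$ and $\|\gamma(\tau)-f\|\le1$. With $g_0=e_0$ and $g_j=\sqrt p\,e_j$ for $j\ge1$, we have $\ip{\gamma(\tau)}{g_j}=\omega\phi_j(\tau)$.

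\emph{Step 2: hyperplanes through the curve.} Fix $\tau\in\{0,1/N,\dots,1\}$, so that $\phi_p(\tau)=0$. We have $0\le\phi_{j-1}\le1/N_{j-1}$ and $\phi_j=\dist(\phi_{j-1},N_j^{-1}\Z)$. Hence
\[
\phi_{j-1}(\tau)=h_j/N_j+\epsilon_j\phi_j(\tau)
\]
for a sign $\epsilon_j$ and an integer $0\le h_j\le m^{1/4}$. The vectors
\[
n_j=g_{j-1}-\epsilon_jg_j-\frac{\omega h_j}{N_j}f\quad(1\le j\le p),\qquad n_{p+1}=g_p
\]
are linearly independent and orthogonal to $\gamma(\tau)$, so they form a basis of $\gamma(\tau)^\perp$. As $\tau$ varies, at most $2p(m^{1/4}+1)+1$ different vectors occur. For large $m_0$ this number is at most $m/4$.

Let $\xi=\sum_j\beta_jn_j\in\gamma(\tau)^\perp$, and write $\xi_j=\ip\xi{e_j}$. Then $\beta_1=\xi_0$ and $\beta_{j+1}=\epsilon_j\beta_j+\xi_j/\sqrt p$. The Cauchy--Schwarz inequality gives $|\beta_j|\le\sqrt2\,\|\xi\|$. For $1\le J\le p$, the coordinates of $\xi^{(J)}=\sum_{j\le J}\beta_jn_j$ along $e_0,\dots,e_p$ are
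\[
\xi_0,\ \dots,\ \xi_{J-1},\ -\epsilon_J\sqrt p\,\beta_J,\ 0,\ \dots,\ 0 .
\]
Their squares sum to at most $3p\|\xi\|^2$. The coordinate along $f$ equals $-\ip{\xi^{(J)}}{\gamma(\tau)-f}$, so its square obeys the same bound. Thus $\|\xi^{(J)}\|^2\le6p\|\xi\|^2$, and
\begin{equation}\label{partial}
\|\xi^{(J)}-\xi\|^2\le12p\,\|\xi\|^2,\qquad0\le J\le p+1 .
\end{equation}

\emph{Step 3: the matrix.} Let $a=(\omega f-e_0)/\sqrt{1+\omega^2}$, which is orthogonal to $\gamma(1)$. As rows of $A$ take the normalized vectors $n_j$ that occur in Step 2, and $\lfloor m/4\rfloor$ copies of each of $a$ and $e_0$. Share the remaining rows, at least $m/4$ in number, as evenly as possible among $e_1,\dots,e_p$. For large $m_0$,
\[
A^TA\succeq\frac m5\big(aa^T+e_0e_0^T\big)+\frac m{5p}\sum_{j=1}^pe_je_j^T .
\]
On the plane of $f$ and $e_0$, the smaller eigenvalue of $aa^T+e_0e_0^T$ is $1-(1+\omega^2)^{-1/2}\ge\omega^2/4$. Therefore $A$ has full column rank, $x^*=0$, and $\kappa(A)^2\le\max\{20/\omega^2,5p\}=\kappa^2$.

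\emph{Step 4: the control.} Start from $\zeta^0=f=\gamma(0)$ and visit the $2N$ lines $\R\gamma(\tau)$ in the order
\[
\tau=\tfrac1N,\ \tfrac2N,\ \dots,\ 1,\ \tfrac{N-1}N,\ \dots,\ 0 .
\]
Each move goes from the current point $Z$ to its orthogonal projection $Z'$ onto the next line. Since $\|Z\|\le1\le\|\gamma\|$, the vector $\xi=Z'-Z\in\gamma(\tau)^\perp$ has $\|\xi\|\le\sqrt2\,\omega/N$. Carry out the move in $p+1$ steps $\beta_1n_1,\dots,\beta_{p+1}n_{p+1}$, each with the index of the corresponding row. The point $Z'$ lies on all these $p+1$ hyperplanes. By \eqref{partial}, each point of the move is at squared distance at most $24p\,\omega^2/N^2$ from each of them.

On reaching $\R\gamma(1)$, insert the indices of all copies of $a$. At the end, append those of all copies of $e_0,\dots,e_p$. During these steps $\zeta$ stays fixed and lies on the selected hyperplane. We have now used every row, in at most $2N(p+1)+m\le\Gamma$ steps. Repeat the last index until there are exactly $\Gamma$ steps, and continue with period $\Gamma$. This control satisfies \eqref{ac}.

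Take $x^0=f$. By Lemma \ref{shadow}, the energy of the first $\Gamma$ steps of ACK satisfies
\[
D\le4\cdot2N(p+1)\cdot\frac{24p\,\omega^2}{N^2}\le\frac{1536\,p(p+1)^2\omega^2}\Gamma\le\frac{CL^3}{\Gamma\kappa^2}.
\]
The period ends with the projections for $e_0,\dots,e_p$, so $x^\Gamma$ is a multiple of $f$. By \eqref{basic}, $x^\Gamma=\pm\delta f$ with $\delta^2=1-D$. Linearity gives $x^{q\Gamma}=(\pm\delta)^qf$.
\end{proof}

\begin{corollary}\label{complexity}
Let $m,\Gamma,\kappa$ be as in Theorem \ref{lower}, with $m_0$ sufficiently large, and let $0<\varepsilon\le1/2$. Consider all consistent systems with $m$ equations and $\kappa(A)\le\kappa$, all controls satisfying \eqref{ac} and all starting points. The largest number of iterations that ACK needs to reduce the error by the factor $\varepsilon$ is, up to absolute constant factors,
\[
\Gamma^2\kappa^2\Big(\frac{\log m}{\log\Gamma}\Big)^3\log\frac1\varepsilon .
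\]
\end{corollary}

\begin{proof}
The upper bound follows from \eqref{periter}. For the lower bound put $\vartheta=CL^3/(\Gamma\kappa^2)$, which is at most $1/4$ for large $m_0$. In Theorem \ref{lower} we then have $\delta\ge e^{-\vartheta}$. The error does not increase, so $k$ iterations can suffice only if $\lceil k/\Gamma\rceil\ge\vartheta^{-1}\log(1/\varepsilon)$. The right side exceeds $2$, and hence $k\ge\frac12\Gamma\vartheta^{-1}\log(1/\varepsilon)$.
\end{proof}

\section{The inconsistent case}\label{inconsistent}

We now minimize $\|Ax-\hat b\|$, where $\hat b=b+r$ with $b\in\cR(A)$ and $r\in\cN(A^T)$.

\medskip
\noindent{\bf Algorithm ACEK} \cite{spcp}. \emph{Initialization:} $x^0\in\R^n$, $y^0=\hat b$.\\
\emph{Iterative step:} for $k\ge1$,
\[
y^k=y^{k-1}-\frac{\ip{y^{k-1}}{A^{j_k}}}{\|A^{j_k}\|^2}A^{j_k},\qquad b^k=\hat b-y^k,
\]
and $x^k$ is given by \eqref{ack} with $b^k$ in place of $b$. The row control satisfies \eqref{ac}, and any $\Delta$ consecutive indices $j_k$ include all of $1,\dots,n$.

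\medskip
Let $x^*$ be the least squares solution with $P_{\cN(A)}x^*=P_{\cN(A)}x^0$.

\begin{theorem}\label{ext}
Let $\mu=\min_i\|A_i\|$ and
\[
\alpha=\frac{\max\{1,\ c\,(\log_m\Gamma)^3\}}{2\,\Gamma^2\kappa(A)^2},\qquad
\beta=\frac{\max\{1,\ c\,(\log_n\Delta)^3\}}{2\,\Delta^2\kappa(A^T)^2}.
\]
Then the ACEK iterates satisfy
\[
\|x^k-x^*\|\le\Big(2\|x^0-x^*\|+\frac{4k\|b\|}\mu\Big)e^{-k\min\{\alpha,\beta\}},\qquad k\ge0 .
\]
\end{theorem}

\begin{proof}
The vectors $u^k=y^k-r$ form an orbit of the hyperplanes $(A^j)^\perp$, with $u^0=b\in\cR(A)$. By \eqref{periter} for $A^T$, we have $\|u^k\|\le2e^{-\beta k}\|b\|$. Since $Ax^*=b$ and $b^k=b-u^k$, the errors $z^k=x^k-x^*$ satisfy
\begin{equation}\label{rec}
z^k=P_{i_k}z^{k-1}-\frac{u^k_{i_k}}{\|A_{i_k}\|}\,a_{i_k}.
\end{equation}
The vectors $z^0$ and $a_i$ lie in $\cR(A^T)$. Unrolling \eqref{rec} and applying \eqref{periter} to each term gives
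\[
\|z^k\|\le2e^{-\alpha k}\|z^0\|+\frac{4\|b\|}\mu\sum_{l=1}^ke^{-\alpha(k-l)}e^{-\beta l},
\]
which implies the assertion.
\end{proof}

\begin{corollary}
In the range of parameters of Theorem \ref{lower}, neither $\alpha$ nor $\beta$ can be increased by more than an absolute factor.
\end{corollary}

\begin{proof}
For $\hat b=0$, ACEK is ACK for $Ax=0$. Theorem \ref{lower} therefore gives a problem whose error decays with exponent $O(\alpha)$.

For $\beta$, let $A^T$ and the column control be given by Theorem \ref{lower}, with $(n,\Delta)$ in place of $(m,\Gamma)$. Let $\hat b=f$, the first coordinate vector. Then $r=0$ and $u^{q\Delta}=(\pm\delta)^qf$. Take the cyclic row control with $i_k=1$ whenever $m$ divides $k$. If $m$ divides $q$, then \eqref{rec} gives
\[
\|z^{q\Delta}\|\ge|\ip{a_1}{z^{q\Delta}}|=\delta^q/\|A_1\| .
\]
So the error decays with exponent at most $\Delta^{-1}\log(1/\delta)=O(\beta)$.
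\end{proof}

\section{Final comments}\label{final}

\noindent{\bf 5.1} If $\Gamma$ is bounded by a fixed power of $m$, the logarithmic factor is bounded. In that regime the new conclusion is the lower bound: the $\Gamma^2\kappa^2$ iterations per digit allowed by \eqref{classical} are really needed, even with a bounded number of unknowns. If $\Gamma$ grows faster than every power of $m$, Theorem \ref{upper} improves \eqref{classical} by an unbounded factor. We did not optimize $c$, and the value given by our proof is very small.

\medskip
\noindent{\bf 5.2} Section \ref{products} places no restriction on the dimensions of the subspaces. Theorem \ref{upper} therefore holds for block Kaczmarz methods with $m$ blocks, with $\sigma^2$ taken to be the smallest nonzero eigenvalue of $\sum_i\Pi_i$. Its proof treats one window at a time, so it also covers the expanding controls discussed in \cite[Section 5]{popa}. A window of length $\Gamma_q$ that contains all indices multiplies the squared error by at most $1-1/(K(m,\Gamma_q)\kappa(A)^2)$.

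\medskip
\noindent{\bf 5.3} Some upper restriction on $\Gamma$ is necessary in Theorem \ref{lower}. Indeed, by \cite{kkm2}, the ratio $d^2/D$ for $m$ hyperplanes is bounded by a function of $m$ alone. We make no claim of sharpness for $\Gamma>2^{\sqrt m}$, and we have not considered the maximal residual controls of \cite{popa}.

\begin{thebibliography}{99}

\bibitem{bb} Bauschke H.H., Borwein J.M., \emph{On projection algorithms for solving convex feasibility problems}, SIAM Review 38 (1996), 367--426.

\bibitem{dai} Dai L., Sch\"on T.B., \emph{On the exponential convergence of the Kaczmarz algorithm}, arXiv:1411.4017.

\bibitem{fs} Fefferman C., Stein E.M., \emph{Some maximal inequalities}, Amer. J. Math. 93 (1971), 107--115.

\bibitem{jones} Jones P.W., \emph{Rectifiable sets and the traveling salesman problem}, Invent. Math. 102 (1990), 1--15.

\bibitem{kacz} Kaczmarz S., \emph{Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen}, Bull. Intern. Acad. Polonaise Sci. Lett. A 35 (1937), 355--357.

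\bibitem{kang} Kang C., \emph{Convergence rates of the Kaczmarz--Tanabe method for linear systems}, arXiv:2210.02602.

\bibitem{kkm1} Kirchheim B., Kopeck\'a E., M\"uller S., \emph{Do projections stay close together?}, J. Math. Anal. Appl. 350 (2009), 859--871.

\bibitem{kkm2} Kirchheim B., Kopeck\'a E., M\"uller S., \emph{Monotone curves}, Math. Ann. 351 (2011), 81--93.

\bibitem{kp} Kopeck\'a E., Paszkiewicz A., \emph{Strange products of projections}, arXiv:1508.05029.

\bibitem{mandel} Mandel J., \emph{Convergence of the cyclical relaxation method for linear inequalities}, Math. Programming 30 (1984), 218--228.

\bibitem{oz} Oswald P., Zhou W., \emph{Convergence analysis for Kaczmarz-type methods in a Hilbert space framework}, Linear Algebra Appl. 478 (2015), 131--161.

\bibitem{spcp} Petra S., Popa C., \emph{Single projection Kaczmarz extended algorithms}, Numer. Algorithms 73 (2016), 791--806.

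\bibitem{cp95} Popa C., \emph{Least-squares solution of overdetermined inconsistent linear systems using Kaczmarz's relaxation}, Int. J. Comput. Math. 55 (1995), 79--89.

\bibitem{popa} Popa C., \emph{Convergence rates for Kaczmarz-type algorithms}, arXiv:1701.08002 (2017).

\bibitem{sakai} Sakai M., \emph{Strong convergence of infinite products of orthogonal projections in Hilbert space}, Appl. Anal. 59 (1995), 109--120.

\bibitem{strohm} Strohmer T., Vershynin R., \emph{A randomized Kaczmarz algorithm with exponential convergence}, J. Fourier Anal. Appl. 15 (2009), 262--278.

\bibitem{sy} Sun R., Ye Y., \emph{Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version}, Math. Programming 185 (2021), 487--520.

\bibitem{t71} Tanabe K., \emph{Projection method for solving a singular system of linear equations and its applications}, Numer. Math. 17 (1971), 203--214.

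\bibitem{telg} Telgarsky M., \emph{Benefits of depth in neural networks}, Proc. 29th Conference on Learning Theory (2016), 1517--1539.

\bibitem{yd} Yu R., Diakonikolas J., \emph{Tight convergence bounds for the classical Kaczmarz method}, arXiv:2609.32034 (2026).

\end{thebibliography}
\end{document}
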